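\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Accuracy Bound for a Sketched Null Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching is a cheap way to approximate the trailing right singular subspace of a tall-skinny matrix. Park and Nakatsukasa bounded the error, in every unitarily invariant norm, by the distortion of the sketch divided by a relative gap. Their proof turns a difference of Gram matrices into a structured Sylvester equation and then appeals to a lemma of Li. We prove the same bound by applying a one-line estimate twice, once to the sketch and once to the adjoint of the map that undoes it. No Gram matrices, matrix square roots or Sylvester equations are needed. A single argument covers rank-deficient matrices, both gap conditions and subspaces of different dimensions.
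\end{abstract}

\noindent\textbf{Keywords:} Canonical angles, multiplicative perturbation, null space, relative gap, sketching

\smallskip
\noindent\textbf{MSC Classification:} 15A18, 15A42, 15A60, 65F55

\section{Introduction}
\label{sec:intro}
Total least squares and the AAA algorithm for rational approximation both call for the last few right singular vectors of a matrix $A\in\mathbb{C}^{m\times n}$ with $m\gg n$. The sketch-and-solve method takes them from a much shorter matrix $\tilde A=X^*A$, where $X$ is random. Park and Nakatsukasa \cite[Theorem~3.1]{pn} showed that the subspace found in this way is accurate when the wanted singular values are well separated from the others in a relative sense. Their theorem is deterministic, and it is the basis of their subspace error bounds for particular random sketches.

In this work, we give a simpler proof of that theorem. The idea is to treat $A$ and $\tilde A$ on an equal footing. A sketch that is injective on the range of $A$ can be undone, so there are matrices $S$ and $T$ with
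\[
\tilde A=SA,\qquad A=T\tilde A,
\]
and the distortion in the theorem is $\norm{T^*-S}$. Let $\rho<1$ be the ratio of the two ends of the gap. In the singular vector bases, the first relation shows that an off-diagonal block of $S$ has norm at most $\rho\norm{\sin\Theta}$. The adjoint of the second shows that the same block of $T^*$ has norm at least $\rho^{-1}\norm{\sin\Theta}$. Subtracting gives the theorem.

\subsection{Existing work and Contribution}
Gilbert, Park and Wakin \cite{gpw} analyzed the sketched singular vectors one at a time. The subspace bound in \cite{pn} adapts a theorem of Li \cite[Theorem~4.8]{li} to rectangular multipliers. Its proof reduces $A$ and $\tilde A$ to square matrices, factors the difference of their Gram matrices, and extracts a structured Sylvester equation from the result. The solution of this equation is then bounded by a lemma quoted from \cite{li}. More recently, Epperly, Park and Nakatsukasa \cite{epn} used the sketched vector to start a preconditioned iteration, with a convergence analysis for a single vector.

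The closest argument that we know of is due to Grubi\v{s}i\'c and Veseli\'c \cite[Equation~(3.2) and the proof of Theorem~2.8]{gv}; see Mathias and Veseli\'c \cite{mv} for an earlier bound on individual eigenvectors. For positive definite operators $H$ and $\tilde H$, they compress $H^{1/2}\tilde H^{-1/2}-H^{-1/2}\tilde H^{1/2}$ to a pair of spectral subspaces and obtain a weak Sylvester equation. They bound one of its terms from below and the other from above. To reach the theorem of \cite{pn} by this route, one passes to $A^*A$ and $\tilde A^*\tilde A$, deflates their common kernel, takes square roots and their inverses, and uses polar decompositions to return to the sketch.

We owe our closing step to these works. The reverse triangle inequality is used as in \cite{gv}, a device that goes back to Davis and Kahan \cite{dk}. When $A$ has full column rank, our two blocks are the two terms in \cite{gv}, up to adjoints and a choice of bases. Testing a relation and its adjoint against singular vectors is also classical \cite{wedin,li}.

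Our contribution is the observation that both estimates are instances of one fact about a relation $LA=\tilde AM$ (Lemma~\ref{lem}), which applies to the rectangular matrices as they are given. This removes the other steps of both routes above. The small singular values are never inverted, so an exact null space needs no deflation or limiting argument. The symmetry between $A$ and $\tilde A$ makes the two gap conditions into one, and the extension to different dimensions \cite[Theorem~3.2]{pn} needs only a change of subscript. The bounds themselves are exactly those of \cite{pn}.

\subsection{Notation}
We write $B^*$ for the conjugate transpose of $B$, $B^{-*}$ for $(B^{-1})^*$, $\sigma_j(B)$ for the $j$th largest singular value and $\norm{B}_2$ for the spectral norm. The symbol $\norm{\cdot}$ stands for an arbitrary unitarily invariant norm on $\mathbb{C}^{n\times n}$. As usual, it is applied to any matrix of rank at most $n$ through its nonzero singular values. Besides the triangle inequality, the only inequality needed for the theorems is the standard one \cite[Chapter~IV]{bhatia}
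\begin{equation}\label{ideal}
\norm{BCD}\leq\norm{B}_2\norm{C}\norm{D}_2 .
\end{equation}

\section{Problem statement}
\label{sec:problem}
Let $A\in\mathbb{C}^{m\times n}$, $X\in\mathbb{C}^{m\times s}$ and $\tilde A=X^*A$, where $m\geq s\geq n$. Fix any thin SVDs
\begin{equation}\label{svd}
A=U\Sigma V^*,\qquad \tilde A=\tilde U\tilde\Sigma\tilde V^*,
\end{equation}
with singular values $\sigma_1\geq\dots\geq\sigma_n\geq0$ and $\tilde\sigma_1\geq\dots\geq\tilde\sigma_n\geq0$. Thus $U$ and $\tilde U$ have $n$ orthonormal columns, and $V$ and $\tilde V$ are unitary. We assume that $X^*U$ has full column rank, so that in a thin QR factorization
\begin{equation}\label{qr}
X^*U=QR
\end{equation}
the matrix $R\in\mathbb{C}^{n\times n}$ is invertible. Nothing is assumed about the rank of $A$. The problem is to compare the spans of the trailing columns of $V$ and $\tilde V$ in the following sense.

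\begin{definition}[Canonical angles]
Let $Y\in\mathbb{C}^{n\times k}$ and $Z\in\mathbb{C}^{n\times\ell}$ have orthonormal columns, with $\ell\leq k$. Their canonical angles $\pi/2\geq\theta_1\geq\dots\geq\theta_\ell\geq0$ are the angles whose cosines are the singular values of $Z^*Y$. We write $\sin\Theta(Y,Z)=\sin\Theta(Z,Y)=\diag(\sin\theta_1,\dots,\sin\theta_\ell)$.
\end{definition}

\begin{remark}\label{rem:sine}
If $[Y_\perp,Y]$ is unitary, then $(Z^*Y_\perp)(Z^*Y_\perp)^*=I_\ell-(Z^*Y)(Z^*Y)^*$. Hence $\sin\Theta(Y,Z)$ and $Z^*Y_\perp$ have the same nonzero singular values, and therefore the same norm.
\end{remark}

\section{Accuracy of the sketch using its left inverse}
\label{sec:accuracy}
The bounds involve Li's relative gap $\chi(a,b)=|a-b|/\sqrt{ab}$ for $a,b>0$. Given $\alpha,\delta>0$, we set
\begin{equation}\label{rho}
\rho=\frac{\alpha}{\alpha+\delta},\qquad\text{so that}\qquad
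\chi\big(\alpha^2,(\alpha+\delta)^2\big)=\rho^{-1}-\rho>0 .
\end{equation}

\subsection{Subspaces of the same dimension}
Let $1\leq k<n$, and split off the last $k$ singular triplets in \eqref{svd}:
\begin{equation}\label{split}
A=U_1\Sigma_1V_1^*+U_2\Sigma_2V_2^*,\qquad
\tilde A=\tilde U_1\tilde\Sigma_1\tilde V_1^*+\tilde U_2\tilde\Sigma_2\tilde V_2^* .
\end{equation}
The following lemma holds for any two matrices with SVDs of this form, whether or not one is a sketch of the other.

\begin{lemma}\label{lem}
Suppose that the diagonal entries of $\Sigma_1$ are at least $\alpha+\delta$ and those of $\tilde\Sigma_2$ are at most $\alpha$. Then for any matrices $L$ and $M$ of compatible sizes,
\begin{align}
LA=\tilde AM\quad&\Longrightarrow\quad
\norm{\tilde U_2^*LU_1}\leq\rho\,\norm{\tilde V_2^*MV_1},\label{lem1}\\
LA^*=\tilde A^*M\quad&\Longrightarrow\quad
\norm{\tilde V_2^*LV_1}\leq\rho\,\norm{\tilde U_2^*MU_1}.\label{lem2}
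\end{align}
\end{lemma}

\begin{proof}
Since $AV_1=U_1\Sigma_1$ and $\tilde U_2^*\tilde A=\tilde\Sigma_2\tilde V_2^*$, multiplying $LA=\tilde AM$ by $\tilde U_2^*$ on the left and by $V_1\Sigma_1^{-1}$ on the right gives
\begin{equation}\label{identity}
\tilde U_2^*LU_1=\tilde\Sigma_2\,(\tilde V_2^*MV_1)\,\Sigma_1^{-1}.
\end{equation}
Now \eqref{ideal} gives \eqref{lem1}. Passing to $A^*$ and $\tilde A^*$ exchanges the letters $U$ and $V$, which gives \eqref{lem2}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[Park and Nakatsukasa {\cite[Theorem~3.1]{pn}}]\label{thm:main}
Let $A$, $\tilde A=X^*A$ and $R$ be as in Section~\ref{sec:problem}, with SVDs split as in \eqref{split}. Suppose that for some $\alpha,\delta>0$, either
\begin{enumerate}
\item[\textup{(a)}] $\sigma_{n-k}\geq\alpha+\delta$ and $\tilde\sigma_{n-k+1}\leq\alpha$, or
\item[\textup{(b)}] $\tilde\sigma_{n-k}\geq\alpha+\delta$ and $\sigma_{n-k+1}\leq\alpha$.
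\end{enumerate}
Then in every unitarily invariant norm,
\begin{equation}\label{bound}
\norm{\sin\Theta(V_2,\tilde V_2)}\leq
\frac{\norm{R-R^{-*}}}{\chi\big(\alpha^2,(\alpha+\delta)^2\big)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $S=QRU^*$ and $T=UR^{-1}Q^*$. Since $\tilde A=QR\Sigma V^*$ and $T^*-S=Q(R^{-*}-R)U^*$,
\begin{equation}\label{pair}
SA=\tilde A,\qquad T\tilde A=A,\qquad \norm{T^*-S}=\norm{R-R^{-*}}.
\end{equation}
Assume (a). Lemma~\ref{lem}, applied to $SA=\tilde AI$ and to $IA^*=\tilde A^*T^*$, gives
\[
\norm{\tilde U_2^*SU_1}\leq\rho\,\norm{\tilde V_2^*V_1}
\qquad\text{and}\qquad
\norm{\tilde V_2^*V_1}\leq\rho\,\norm{\tilde U_2^*T^*U_1}.
\]
Hence, by \eqref{ideal} and the triangle inequality,
\[
\norm{T^*-S}\;\geq\;\norm{\tilde U_2^*T^*U_1}-\norm{\tilde U_2^*SU_1}
\;\geq\;(\rho^{-1}-\rho)\,\norm{\tilde V_2^*V_1}.
\]
This is \eqref{bound}, by \eqref{rho} and Remark~\ref{rem:sine}. Exchanging $(A,S)$ with $(\tilde A,T)$ leaves \eqref{pair} and the angles unchanged, and turns (b) into (a).
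\end{proof}

Randomness enters only through the singular values of $X^*U$. The bounds for Gaussian and subsampled Fourier sketches in \cite[Corollary~3.1]{pn} rest on the following deterministic consequence.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, if the singular values of $X^*U$ lie in $[0.4,1.6]$, then
\[
\norm{\sin\Theta(V_2,\tilde V_2)}_2\leq\frac{2.1}{\chi\big(\alpha^2,(\alpha+\delta)^2\big)} .
\]
\end{corollary}

\begin{proof}
An SVD of $R$ shows that the singular values of $R-R^{-*}$ are the numbers $|t-t^{-1}|$, where $t$ runs over the singular values of $R$. These are the singular values of $X^*U$, and $|t-t^{-1}|\leq2.1$ on $[0.4,1.6]$.
\end{proof}

A small example illustrates the proof. Take $m=s=n=2$, $k=1$, $A=\diag(\alpha+\delta,\alpha)$ and $\tilde A=AJ$, where
$J=\left[\begin{smallmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{smallmatrix}\right]$
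and $0\leq\theta\leq\pi/2$. The singular values are unchanged and the right singular vectors turn through $\theta$. Here $X^*=S=AJA^{-1}$ and $T=S^{-1}$, so
\[
S=\begin{bmatrix}\cos\theta&\rho^{-1}\sin\theta\\-\rho\sin\theta&\cos\theta\end{bmatrix},
\qquad
T^*=\begin{bmatrix}\cos\theta&\rho\sin\theta\\-\rho^{-1}\sin\theta&\cos\theta\end{bmatrix}.
\]
The proof compares the two lower left entries. Since $\norm{T^*-S}_2=(\rho^{-1}-\rho)\sin\theta$, each of its steps is an equality in the spectral norm, for every gap and every angle.

\subsubsection{A priori bound}
One half of the proof already gives a residual-type bound for each angle in terms of the singular values of $A$. Assume only that $\sigma_{n-k}>0$. Identity \eqref{identity}, written for the relation $IA^*=\tilde A^*T^*$, reads
\[
\tilde V_2^*V_1=\tilde\Sigma_2\,(\tilde U_2^*T^*U_1)\,\Sigma_1^{-1}.
\]
We apply the standard inequality $\sigma_j(BCD)\leq\norm{B}_2\,\sigma_j(C)\norm{D}_2$ \cite[Chapter~III]{bhatia} to this product and then to $\tilde A=SA$. The canonical angles between $V_2$ and $\tilde V_2$ therefore satisfy
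\[
\sin\theta_j\leq\norm{R^{-1}}_2\,\frac{\tilde\sigma_{n-k+j}}{\sigma_{n-k}}
\leq\norm{R}_2\norm{R^{-1}}_2\,\frac{\sigma_{n-k+j}}{\sigma_{n-k}},
\qquad j=1,\dots,k.
\]
For a sketch as in Corollary~\ref{cor}, the factor $\norm{R}_2\norm{R^{-1}}_2$ is at most $4$. If $A$ has rank $n-k$, all the angles vanish. Unlike \eqref{bound}, this estimate does not tend to zero as $R$ approaches a unitary matrix. That is what subtracting the block of $S$ achieves.

\subsection{Subspaces of different dimensions}
Lemma~\ref{lem} does not need the orders of $\Sigma_1$ and $\tilde\Sigma_2$ to add up to $n$. Let $1\leq\ell<k<n$, and split the SVDs \eqref{svd} into consecutive groups of $n-k$, $k-\ell$ and $\ell$ triplets:
\begin{equation}\label{split3}
A=\sum_{i=1}^3U_i\Sigma_iV_i^*,\qquad
\tilde A=\sum_{i=1}^3\tilde U_i\tilde\Sigma_i\tilde V_i^* .
\end{equation}

\begin{theorem}[Park and Nakatsukasa {\cite[Theorem~3.2]{pn}}]\label{thm:diff}
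Let $A$, $\tilde A=X^*A$ and $R$ be as in Section~\ref{sec:problem}, with SVDs split as in \eqref{split3}, and let $\alpha,\delta>0$. The following hold in every unitarily invariant norm. If $\sigma_{n-k}\geq\alpha+\delta$ and $\tilde\sigma_{n-\ell+1}\leq\alpha$, then
\[
\norm{\sin\Theta([V_2,V_3],\tilde V_3)}\leq
\frac{\norm{R-R^{-*}}}{\chi\big(\alpha^2,(\alpha+\delta)^2\big)} .
\]
If $\tilde\sigma_{n-k}\geq\alpha+\delta$ and $\sigma_{n-\ell+1}\leq\alpha$, then the same bound holds for $\norm{\sin\Theta(V_3,[\tilde V_2,\tilde V_3])}$.
\end{theorem}

\begin{proof}
Under the first hypothesis, replace $\tilde U_2,\tilde\Sigma_2,\tilde V_2$ by $\tilde U_3,\tilde\Sigma_3,\tilde V_3$ in Lemma~\ref{lem} and in the proof of Theorem~\ref{thm:main}. This gives
\[
\norm{R-R^{-*}}\geq\norm{\tilde U_3^*T^*U_1}-\norm{\tilde U_3^*SU_1}
\geq(\rho^{-1}-\rho)\,\norm{\tilde V_3^*V_1},
\]
and $\norm{\tilde V_3^*V_1}=\norm{\sin\Theta([V_2,V_3],\tilde V_3)}$ by Remark~\ref{rem:sine}. Exchanging $(A,S)$ with $(\tilde A,T)$ gives the second statement.
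\end{proof}

\end{document}
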